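# On Learning Counting Functions by Elimination

Claude

*Autonomous unpublished manuscript*

## Abstract

We study *disjunctions of counting functions* (DOCFs), the boolean functions that test whether some congruence in a linear system modulo $N$ fails. Bshouty, Chen, Decatur and Homer proved that a DOCF in $n$ variables can be learned with $\alpha(N)n+1$ equivalence queries, where $\alpha(N)$ counts the prime factors of $N$ with multiplicity.

We first prove this theorem in two short paragraphs. The learner starts from the disjunction of all counting functions and deletes those that a counterexample rules out. The first counterexample leaves $N^n$ of them, and each later one reduces their number to a proper divisor. The proof uses nothing about the solutions of a linear system.

We then add three complements, none of which is needed for the bound. Euclid's algorithm makes the learner run in polynomial time, with at most $n$ counting functions per hypothesis. Its hypotheses are logically equivalent to those of the original algorithm. Finally, no deterministic learner can save more than $\alpha(N)$ queries.

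## 1 Introduction

One of the oldest methods in learning theory is Valiant's elimination algorithm [11]. To learn a disjunction, one lists every possible disjunct and crosses out those that are true on a negative example. The usual analysis charges one mistake to each disjunct. For counting functions, which have $N^{n+1}$ possible coefficient vectors, this gives an exponential bound.

Counting functions have been learned by linear algebra instead. For a prime modulus, Chen and Homer [3] used $n+1$ equivalence queries, with at most $n$ counting functions in each hypothesis. Bshouty, Chen, Decatur and Homer [2, Theorem 4.1.10] obtained the bound $\alpha(N)n+1$ for every modulus. Their hypothesis is zero on the affine span of the counterexamples. Their proof determines the maximum length of an independent sequence in $Z_N^n$, by tracking prime exponents when $n=1$ and then by induction on $n$.

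A shorter analysis of their algorithm comes from the method that Helmbold, Sloan and Warmuth [5] used for integer lattices and their cosets. A one-dimensional version appears in [4, Proposition 2.1]. We regard this analysis as folklore, and it is the simplest earlier proof that we know. It has three parts.

1. The zeros of the target form a coset, and the affine span of the counterexamples stays inside this coset.
2. The successive spans are cosets of growing subgroups, so Lagrange's theorem bounds their number.
3. The hypotheses can be evaluated in polynomial time by solving linear systems over $Z_N$. A further conversion from generators to equations is needed if they are to be written as DOCFs.

Here we apply Lagrange's theorem to the disjuncts that survive in Valiant's algorithm. Part 1 is replaced by the remark that a disjunct of the target is never deleted, which involves no algebra. The system solver and the conversion in Part 3 disappear, because the hypothesis is a DOCF from the start. Keeping it short takes only Euclid's algorithm on $n$ numbers. The counting principle of Part 2 remains. Thus the saving over the folklore proof is modest for the query count alone, and larger for polynomial time learnability.

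The tools themselves are not new. Descending chains of subgroups also bound mistakes in Li's work on learning a group element from its action [8], where pointwise stabilizers play the role of our surviving disjuncts. King and Søndergaard [6] infer congruences modulo a power of 2 from successive counterexamples in program analysis. Our use of Euclid's algorithm is the classical method for a single linear Diophantine equation (see [7, Section 4.5.2]).

Sections 2 and 3 fix the notation and the model. Section 4 contains the whole proof of the query bound. Section 5 treats the running time and transfers the bound to the algorithm of [2]. Section 6 proves the lower bound, and Section 7 states two questions.

## 2 Preliminaries

### 2.1 Counting Functions

Fix $n\ge 1$ and $N\ge 2$. Let $Z$ be the integers, and let $Z_N=\{0,\dots,N-1\}$ with arithmetic modulo $N$. A *form* is an expression

$$g(\vec x)=\vec a\cdot\vec x-b,\qquad \vec a\in Z_N^n,\quad b\in Z_N,$$

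evaluated in $Z_N$. We identify $g$ with its coefficient vector $(\vec a,b)$, so the forms are a finite group under addition.

The *counting function* of $g$ is 1 where $g(\vec x)\neq 0$ and 0 elsewhere. A set $V$ of forms defines the DOCF $OR(V)$, which is 1 at $\vec x$ exactly when $g(\vec x)\ne 0$ for some $g\in V$.

### 2.2 The Parameter $\alpha(N)$

If $N=p_1^{r_1}\cdots p_t^{r_t}$ with distinct primes $p_i$, put $\alpha(N)=r_1+\cdots+r_t$. Then $\alpha(N)\le\log_2N$, and $N^n$ is a product of $\alpha(N)n$ primes.

## 3 The Learning Model

We use Angluin's equivalence queries [1]. The domain is any set $X\subseteq Z^n$, such as $Z_N^n$ or $\{0,1\}^n$. The learner knows $n$ and $N$ and must output a function equal on $X$ to an unknown target $f$. The query $EQ(h)$ returns "yes" if $h=f$ on $X$. Otherwise it returns a *counterexample*, an arbitrary $\vec y\in X$ with $h(\vec y)\ne f(\vec y)$. We count every query, including one answered "yes".

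## 4 Learning DOCFs

### 4.1 The Upper Bound for One Modulus

The only outside fact we need is Lagrange's theorem: the order of a subgroup of a finite group divides the order of the group.

**The Elimination Algorithm**

**Step 1.** Let $V$ be the set of all forms.

**Step 2.** While $V\neq\{0\}$ and $EQ(OR(V))$ returns a counterexample $\vec y$, delete from $V$ every $g$ with $g(\vec y)\ne0$.

**Step 3.** Output $OR(V)$.

**Theorem 4.1.1.** *Over any domain $X$, the elimination algorithm identifies every DOCF with modulus $N$ after at most $\alpha(N)n+1\le n\log_2N+1$ equivalence queries.*

**Proof.** Let the target be $OR(T)$. While $T\subseteq V$ we have $OR(T)\le OR(V)$, so a counterexample makes $OR(T)$ zero and $OR(V)$ one. It therefore deletes some form, but no form of $T$. Hence $T\subseteq V$ throughout. In particular the output is correct: either the oracle said "yes", or $V=\{0\}$ and both functions are identically zero.

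At all times $V$ consists of the forms that vanish on the counterexamples so far, so it is a group. By Lagrange's theorem, each counterexample replaces $|V|$ by a proper divisor. The first counterexample $\vec y$ leaves $N^n$ forms, since $\vec a$ is arbitrary and $b=\vec a\cdot\vec y$. Every later query either ends the algorithm or removes at least one of the $\alpha(N)n$ prime factors of this number, and the algorithm stops when none is left. □

### 4.2 The Upper Bound for Several Moduli

The extension to different moduli follows by the scaling used in [2].

**Corollary 4.2.1.** *Given $N=\mathrm{lcm}(N_1,\dots,N_m)$, a disjunction of counting functions with moduli $N_1,\dots,N_m$ can be identified with at most $\alpha(N)n+1$ equivalence queries.*

**Proof.** An integer $u$ is divisible by $N_i$ exactly when $(N/N_i)u$ is divisible by $N$. So the target is also a DOCF with modulus $N$. □

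## 5 Representing the Hypotheses

### 5.1 Hypotheses with $n$ Counting Functions

If $g_1,\dots,g_n$ generate the group $V$, then $OR(V)=OR(\{g_1,\dots,g_n\})$. The learner therefore needs to store only generators.

Its first hypothesis is the counting function of the constant form 1. After the first counterexample $\vec y$, the group $V$ is generated by $g_i=x_i-y_i$ for $i=1,\dots,n$. On each later counterexample $\vec y$, the learner proceeds as follows, reading the values $g_i(\vec y)$ as integers in $\{0,\dots,N-1\}$.

**The Update**

**Step A.** For $i=2,\dots,n$: while $g_i(\vec y)\neq0$, set

$$(g_1,\ g_i)\leftarrow\bigl(g_i,\ \ g_1-\lfloor g_1(\vec y)/g_i(\vec y)\rfloor\, g_i\bigr).$$

**Step B.** Replace $g_1$ by $dg_1$, where $d=N/\gcd(g_1(\vec y),N)$.

**Theorem 5.1.1.** *The update turns generators of $V$ into generators of $\{g\in V\mid g(\vec y)=0\}$, using $O(n^2\log N)$ arithmetic operations on $O(\log N)$-bit integers once $\vec y$ is reduced modulo $N$. Hence the elimination algorithm runs in polynomial time, with at most $n$ counting functions in each hypothesis.*

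**Proof.** Each replacement in Step A is invertible, so the list still generates $V$. For each $i$, the pair $(g_1(\vec y),g_i(\vec y))$ goes through Euclid's algorithm. This takes $O(\log N)$ replacements, each costing $O(n)$ operations.

After Step A, the forms $g_2,\dots,g_n$ vanish at $\vec y$. An integer combination $\sum c_ig_i$ then vanishes at $\vec y$ exactly when $N\mid c_1g_1(\vec y)$, that is, when $d\mid c_1$. These combinations are generated by $dg_1,g_2,\dots,g_n$. □

The learner never has to factor $N$.

### 5.2 Hypotheses as Affine Spans

Theorem 4.1.10 of [2] is phrased for one particular algorithm. After counterexamples $\vec y_1,\dots,\vec y_k$, that algorithm proposes the function whose zero set is

$$H_k=\vec y_1+Z_N(\vec y_2-\vec y_1)+\cdots+Z_N(\vec y_k-\vec y_1),\qquad H_0=\emptyset.$$

We check that it asks the same queries as the elimination algorithm. Let $V_k$ be the group of forms that vanish at $\vec y_1,\dots,\vec y_k$.

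**Proposition 5.2.1.** *The zero set of $OR(V_k)$ in $Z_N^n$ is $H_k$.*

**Proof.** For $k\le1$ this is clear from the generators given above. Let $k\ge2$. Every form $g$ with $g(\vec y_1)=0$ satisfies

$$g\bigl(\vec z+\lambda(\vec y_j-\vec y_1)\bigr)=g(\vec z)+\lambda g(\vec y_j).\tag{1}$$

Thus every form in $V_k$ vanishes on $H_k$.

Conversely, suppose every form in $V_k$ vanishes at $\vec z$. Let $g_1,\dots,g_n$ be the generators of $V_{k-1}$ produced by Step A on $\vec y_k$. Since $dg_1(\vec z)=0$, the value $g_1(\vec z)$ is a multiple of $\gcd(g_1(\vec y_k),N)$. By Bézout's identity, $g_1(\vec z)=\lambda g_1(\vec y_k)$ in $Z_N$ for some $\lambda$. The other generators vanish at both $\vec z$ and $\vec y_k$. By (1), all the generators vanish at $\vec z-\lambda(\vec y_k-\vec y_1)$. This point lies in $H_{k-1}$ by induction, so $\vec z\in H_k$. □

By Theorem 4.1.1, the algorithm of [2] therefore reaches the target after at most $\alpha(N)n+1$ counterexamples, which is the bound proved there.

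## 6 A Lower Bound

The lower bound stated in [2] is $n\sum_i\lceil\log_2(r_i+1)\rceil$, and the first open problem there concerns its distance from the upper bound. For $N=2^r$ the two bounds have orders $n\log r$ and $nr$. The following adversary, a mistake tree in the sense of Littlestone [9], shows that the upper bound has the right order whenever $n\ge2$.

**Theorem 6.1.** *Over the domain $Z_N^n$, every deterministic learner needs at least $\alpha(N)(n-1)+1$ equivalence queries in the worst case. This holds for arbitrary hypotheses, even if the target is a single counting function.*

**Proof.** The target $f$ will be the counting function of

$$g(\vec x)=x_n-b-\sum_{i<n}a_ix_i.$$

In each round the adversary has a point $\vec y$ and two ways to extend its commitments about the coefficients. One forces $f(\vec y)=0$ and the other forces $f(\vec y)=1$. The learner therefore cannot yet stop. When it asks $EQ(h)$, the adversary makes the commitment that contradicts $h(\vec y)$ and returns $\vec y$.

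In the first round $\vec y=\vec 0$, and the choices are $b=0$ and $b=1$.

Next fix $1=M_0,M_1,\dots,M_{\alpha(N)}=N$ with every ratio $M_j/M_{j-1}$ prime. For each $i<n$ there is one round for each $j=1,\dots,\alpha(N)$, in this order. At its start, the only commitment about $a_i$ is $a_i\equiv c\pmod{M_{j-1}}$ for some $c$. Take $y_i=N/M_j$ and $y_n=b+cN/M_j$ in $Z_N$, with all other coordinates zero. Then

$$g(\vec y)=(c-a_i)N/M_j,$$

which vanishes exactly when $a_i\equiv c\pmod{M_j}$. The two choices are $a_i\equiv c$ and $a_i\equiv c+M_{j-1}$ modulo $M_j$.

There are $1+(n-1)\alpha(N)$ rounds, and the final coefficients are consistent with every answer. □

## 7 Open Problems

1. Over $Z_N^n$, the optimal number of queries lies between $\alpha(N)(n-1)+1$ and $\alpha(N)n+1$. What is its exact value?

2. The adversary of Section 6 uses non-boolean examples. How does the optimal number of queries over $\{0,1\}^n$ depend on $N$? For $N$ a power of 2, congruences of this kind arise in program analysis [6, 10].
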